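\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\biboptions{authoryear}

\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\hat{\mathbf{w}}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lm}{\mathcal{L}^{\mathrm{meta}}}
\newcommand{\Lt}{\mathcal{L}^{\mathrm{train}}}

\begin{document}
\begin{frontmatter}

\title{A chain-rule proof of the convergence theorem for overlap-aware
meta-learning attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
OMA-HGNN, due to Yang, Ying, Gao and Xu, trains a hypergraph classifier together
with a network that weights its losses. Its main convergence theorem says that the
smallest expected squared meta-gradient in $T$ iterations is
$\mathcal{O}(1/\sqrt{T})$. The original proof needs a Hessian estimate, two descent
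inequalities and a summability claim that the hypotheses do not imply. First, we prove
the theorem by one application of the chain rule. This needs fewer hypotheses and gives
$\mathcal{O}(1/T)$ at every iteration of every run. Second, we show that this rate is
exact. Third, we show that the companion theorem on the training loss is false as
stated, and we give a short proof of its conclusion under conditions that the original
argument uses tacitly.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{s1}

Hypergraph neural networks (HGNNs) classify nodes by passing messages through
hyperedges \citep{feng2019}, with coefficients computed from the structure or from the
features \citep{huang2021}. OMA-HGNN \citep{yang2025} uses both kinds, so every
training node has two losses. An internal model with parameters $\Theta$ turns these
losses into two weights, and an external model with parameters $\w$ takes a weighted
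gradient step. The internal model is trained by differentiating a validation loss,
called the meta loss, through that step.

\citet{yang2025} state two guarantees. The main one, their Theorem~1, bounds the
gradient of the meta loss in $\Theta$. Their proof bounds the Hessian of this loss,
applies one descent inequality in $\Theta$ and another in $\w$, averages out two noise
terms, and telescopes. Its last step asserts without proof that the norms of the
training gradients, multiplied by the learning rates, have a bounded sum. Their
Theorem~2 is a companion bound for the training loss.

The main theorem needs no descent argument. The parameters $\Theta$ reach the meta loss
only through one step with learning rate $\lambda_1\le c_1/\sqrt{T}$. The Jacobian of
that step in $\Theta$ is $\mathcal{O}(\lambda_1)$, and the meta loss has a bounded
gradient in $\w$. The squared meta-gradient is therefore $\mathcal{O}(1/T)$. This
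observation leads to three contributions.

\begin{itemize}
\item We prove Theorem~1 of \citet{yang2025} in a few lines and in a stronger form.
The proof uses no second derivatives, no probability and no lemma.

\item We show that the rate $1/T$ is attained. The same example shows that the theorem
does not imply stationarity for the underlying bi-level problem.

\item We show that their Theorem~2 cannot be proved as stated, because it has a
counterexample. We prove its conclusion when the training direction has a suitable
potential, which the original proof takes for granted.
\end{itemize}

Section~\ref{s2} discusses earlier work, and Section~\ref{s3} fixes the algorithm and
the hypotheses. The results are stated in Section~\ref{s4}, and the examples are given
in Section~\ref{s5}. Section~\ref{s6} concludes, and the appendices contain the proofs.

\section{Related works}\label{s2}

\subsection{Meta-learning for sample weighting}

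\citet{ren2018} chose sample weights by differentiating a validation loss through one
training step. \citet{shu2019} generated the weights with a network, MW-Net, and
\citet{shu2023} gave that network one output for each family of tasks. The convergence
analysis of \citet{yang2025} follows the descent method of this line of work.

The chain-rule formula for the meta-gradient, including its factor $\lambda_1$, is
known. It appears in \citet{shu2019}, and \citet{du2026} factor the learning rate out
explicitly in their study of gradient noise. \citet{yang2025} write the formula in the
proof of their Lemma~1, then differentiate it again and bound the resulting factors.
Our contribution to the main theorem is the observation that bounding the formula
itself already finishes the proof. We know of no earlier proof that proceeds this way.

\subsection{One-step differentiation}

\citet{wu2018} identified the bias caused by a short look-ahead. \citet{ji2022} proved
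that differentiating through a bounded number of inner steps can leave a non-vanishing
error in the true bi-level gradient. \citet{das2026} showed that one-step data mixing
can fail with two scalar quadratic losses, one of which is also the validation loss.
The example in Section~\ref{s51} has the same layout, with logistic losses so that the
gradients are bounded.

\subsection{Objectives behind loss-dependent weights}

\citet{meng2015} integrated the weight function of self-paced learning to find the
objective that it minimizes. Proposition~\ref{pr1}(a) is the two-loss version of their
idea. With two losses the integral can depend on the path, and the obstruction is the
antisymmetric part of a Jacobian, a known cause of cycling in games
\citep{balduzzi2018}. Our proof of Theorem~\ref{th2} adds one drift estimate to the
standard analysis of nonconvex stochastic gradient descent \citep{ghadimi2013}.

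\section{Preliminaries}\label{s3}

\subsection{Losses and weights}

Norms are Euclidean for vectors and operator norms for matrices. Training node
$i\in\{1,\dots,n\}$ has a pair of nonnegative losses
$\bL_i(\w)=(L_i^1(\w),L_i^2(\w))$. Validation node $j\in\{1,\dots,m\}$ has nonnegative
losses $L^1_{j,\mathrm{meta}}$ and $L^2_{j,\mathrm{meta}}$. For a nonempty batch $\Xi$
of validation nodes, put
\[
\Lm_\Xi(\w)=\frac{1}{|\Xi|}\sum_{j\in\Xi}
\bigl(L^1_{j,\mathrm{meta}}(\w)+L^2_{j,\mathrm{meta}}(\w)\bigr).
\]
The meta loss $\Lm$ is the case $\Xi=\{1,\dots,m\}$.

The internal model maps a loss pair $z\in[0,\infty)^2$ to weights
\[
\V_i(z;\Theta)=\bigl(\alpha_i(z;\Theta),\beta_i(z;\Theta)\bigr)\in[0,1]^2 .
\]
The index $i$ accounts for the overlap level of the node, which is fixed before
training. We allow, but do not require, the normalization $\alpha_i+\beta_i=1$ used in
the original proofs. With the weights evaluated at $(\bL_i(\w);\Theta)$, define
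\begin{gather*}
\Lt(\w;\Theta)=\sum_{i=1}^n\bigl(\alpha_iL_i^1(\w)+\beta_iL_i^2(\w)\bigr),\\
g_i(\w;\Theta)=\alpha_i\nabla L_i^1(\w)+\beta_i\nabla L_i^2(\w),
\qquad g=\sum_{i=1}^n g_i .
\end{gather*}
The training direction $g$ is thus the gradient of $\Lt$ in $\w$ with the weights held
constant.

\subsection{Optimization procedure}

Fix $(\w^{(1)},\Theta^{(1)})$. Iteration $t$ draws a training batch $\Psi_t$ and a
validation batch $\Xi_t$ of given sizes, uniformly and independently of the past. With
$g^{(t)}=\frac{n}{|\Psi_t|}\sum_{i\in\Psi_t}g_i$, it performs three steps:
\begin{align}
\hw^{(t)}(\Theta)&=\w^{(t)}-\lambda_1^{(t)}g^{(t)}(\w^{(t)};\Theta),\label{step1}\\
\Theta^{(t+1)}&=\Theta^{(t)}-\lambda_2^{(t)}\,
\nabla_\Theta\Lm_{\Xi_t}\bigl(\hw^{(t)}(\Theta)\bigr)\Big|_{\Theta^{(t)}},
\label{step2}\\
\w^{(t+1)}&=\hw^{(t)}(\Theta^{(t+1)}).\label{step3}
\end{align}
Full batches give Algorithm~1 of \citet{yang2025}. Smaller batches give the unbiased
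stochastic version considered in their proofs. We write
\[
\hw^{(t)}=\hw^{(t)}(\Theta^{(t)}),\qquad
h^{(t)}=\nabla_\Theta\Lm\bigl(\hw^{(t)}(\Theta)\bigr)\Big|_{\Theta^{(t)}},
\]
and call $h^{(t)}$ the meta-gradient.

\subsection{The original hypotheses and claims}

The hypotheses of \citet{yang2025}, with derivatives taken as in their appendix, are
the following.
\begin{itemize}
\item[(A1)] Every training and validation loss is differentiable in $\w$, with gradient
of norm at most $\rho$.
\item[(A2)] The weights are differentiable in $\Theta$, with
$\|\nabla_\Theta\alpha_i\|,\|\nabla_\Theta\beta_i\|\le\delta$.
\item[(A3)] The gradients of the losses are $M$-Lipschitz, and the weights have
Hessians in $\Theta$ of norm at most $\mathcal{B}$.
\item[(A4)] For $k=1,2$ and $1\le t\le T$, we have
$\lambda_k^{(t)}=\min\{1/M,c_k/\sqrt{T}\}$, where $c_k>0$ and $\sqrt{T}\ge Mc_k$.
Hence $\lambda_k^{(t)}=c_k/\sqrt{T}$.
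\item[(A5)] The learning rates are nonincreasing, with
$\sum_{t\ge1}\lambda_k^{(t)}=\infty$ and $\sum_{t\ge1}(\lambda_k^{(t)})^2<\infty$.
\end{itemize}
A constant sequence violates (A5). To hold together with (A4), it must refer to a
continuation past the horizon, such as $\lambda_k^{(t)}=c_k\sqrt{T}/t$ for $t>T$, and
then it does not constrain the run. One could instead drop (A4) and fix a single
schedule satisfying (A5). Theorem~\ref{th1} covers both readings.

Under these hypotheses, their Theorems~1 and~2 respectively assert that
\begin{align}
\min_{t\le T}\E\|h^{(t)}\|^2&=\mathcal{O}(1/\sqrt{T}),\label{claim1}\\
\min_{t\le T}\E\|g(\hw^{(t)};\Theta^{(t)})\|^2&=\mathcal{O}(1/\sqrt{T}),\label{claim2}
\end{align}
so that accuracy $\epsilon$ is reached in $\mathcal{O}(1/\epsilon^2)$ steps. Their
statements write $\nabla\Lm$ and $\nabla\Lt$ without subscripts. Their proofs define
the first as the gradient in $\Theta$ and use the second as the training direction, and
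we follow them. Section~\ref{s5} also treats the other natural meanings.

\section{Convergence analysis}\label{s4}

\subsection{The internal model}

The following result contains the main theorem \eqref{claim1}.

\begin{theorem}\label{th1}
Assume (A1) and (A2), and put $A=4n\rho^2\delta$. For every run, every iteration $t$,
every $\Theta$ and every validation batch $\Xi$,
\begin{equation}\label{key}
\bigl\|\nabla_\Theta\Lm_\Xi\bigl(\hw^{(t)}(\Theta)\bigr)\bigr\|\le A\lambda_1^{(t)} .
\end{equation}
In particular, under (A4),
\begin{equation}\label{rate}
\max_{1\le t\le T}\E\|h^{(t)}\|^2\le\frac{A^2c_1^2}{T}\le\frac{A^2c_1^2}{\sqrt{T}} .
\end{equation}
For a fixed schedule with $S=\sum_{t\ge1}(\lambda_1^{(t)})^2<\infty$, we have instead
$\min_{1\le t\le T}\E\|h^{(t)}\|^2\le A^2S/T$. In either case, accuracy $\epsilon$ is
reached in $\mathcal{O}(1/\epsilon)$ steps. (The proof is in \ref{apA}.)
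\end{theorem}

Under (A4), the bound \eqref{key} also limits the motion of the internal model:
\begin{equation}\label{slow}
\|\Theta^{(t+1)}-\Theta^{(t)}\|\le A\lambda_1^{(t)}\lambda_2^{(t)}=\frac{Ac_1c_2}{T}.
\end{equation}

\subsection{The external model}

The companion claim \eqref{claim2} does not follow from (A1)--(A5), as
Section~\ref{s52} shows. We prove it under the following additional condition.
\begin{itemize}
\item[(P)] There are a function $\Phi(\w;\Theta)\ge0$ and constants $M'$ and $D$, all
independent of $T$, such that $\nabla_\w\Phi=g$, the map $g(\cdot;\Theta)$ is
$M'$-Lipschitz for every $\Theta$, and $\Phi(\w^{(t)};\cdot)$ is $D$-Lipschitz at every
iterate $\w^{(t)}$.
\end{itemize}

\begin{theorem}\label{th2}
Assume (A1), (A2), (A4) and (P). There is a constant $C$, independent of $T$, such that
\[
\frac1T\sum_{t=1}^T\E\|g(\hw^{(t)};\Theta^{(t)})\|^2\le\frac{C}{\sqrt{T}} .
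\]
The same bound holds with $\w^{(t)}$ in place of $\hw^{(t)}$. In particular,
\eqref{claim2} holds. (The proof is in \ref{apB}.)
\end{theorem}

Condition (P) asks for no more than the original proof uses. That proof treats $g$ as
the true gradient of $\Lt(\cdot;\Theta)$, takes this function to be $M$-smooth, and
invokes a bound on the average losses at the iterates:
\begin{equation}\label{bdd}
\frac1n\sum_{i=1}^nL_i^k(\w^{(t)})\le K\qquad(k=1,2),
\end{equation}
with $K$ independent of $t$ and $T$. These three premises give (P) with $\Phi=\Lt$,
$M'=M$ and $D=2nK\delta$. The first premise fails in general, since the weights depend
on $\w$. Whether another potential exists depends on the curl of the weight map
$\V=(\alpha,\beta)$,
\[
\operatorname{curl}\V=\frac{\partial\beta}{\partial z_1}
-\frac{\partial\alpha}{\partial z_2}.
\]

\begin{proposition}\label{pr1}
Consider weight maps that satisfy their parts of (A2) and (A3) and are continuously
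differentiable in $z$, with all first partial derivatives in $z$ bounded by $\kappa$.
\begin{itemize}
\item[(a)] If every $\V_i$ has zero curl everywhere, and the losses satisfy (A1), (A3)
and \eqref{bdd}, then (P) holds.
\item[(b)] Suppose that $\operatorname{curl}\V(z;\Theta_0)\ne0$ for some
$z\in(0,\infty)^2$ and some $\Theta_0$. Take $n=4$, $m=1$, $\V_i=\V$ and
$\Theta^{(1)}=\Theta_0$. There are positive bounded losses of a scalar $w$, satisfying
(A1) and (A3), and a number $\gamma>0$ such that
\[
|g(w;\Theta^{(t)})|\ge\gamma\qquad\text{for all $w$ and all $t$,}
\]
whatever the learning rates and the batches.
\end{itemize}
(The proof is in \ref{apC}.)
\end{proposition}

For example, the curl vanishes if each weight depends only on its own loss and on
$\Theta$. It also vanishes if $\beta=1-\alpha$ and $\alpha$ depends only on $z_1-z_2$
and $\Theta$.

\section{Examples}\label{s5}

In this section $w$ and $\Theta$ are scalars, and $\sigma(x)=1/(1+e^{-x})$. Every
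positive loss $L$ is the cross-entropy of a classifier that gives the correct label
probability $e^{-L}$. The examples test the stated hypotheses, which do not refer to a
particular HGNN architecture.

\subsection{The rate in Theorem~\ref{th1} is exact}\label{s51}

Take $n=m=1$, $\alpha=\sigma(\Theta)$, $\beta=1-\alpha$, and
\[
L_1^1=L^1_{1,\mathrm{meta}}=L^2_{1,\mathrm{meta}}=\log(1+e^{-w}),\qquad
L_1^2=\log(1+e^{w}).
\]
Then (A1)--(A3) hold with $\rho=1$ and $\delta=M=1/4$, so $A=1$. The training direction
is $g(w;\Theta)=\sigma(w)-\sigma(\Theta)$. Start at $w^{(1)}=\Theta^{(1)}=0$, use the
rates (A4), and put $R=c_1c_2$.

By \eqref{slow}, $|\Theta^{(t)}|\le R$ for $t\le T+1$. Since $\lambda_1^{(t)}\le4$ and
$\sigma'\le1/4$, the map $(w,\Theta)\mapsto w-\lambda_1^{(t)}g(w;\Theta)$ is
nondecreasing in both variables. It sends $(R,R)$ to $R$ and $(-R,-R)$ to $-R$. By
induction, $w^{(t)}$ and $\hat w^{(t)}$ stay in $[-R,R]$. Hence, for every $t\le T$,
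\[
|h^{(t)}|=2\sigma(-\hat w^{(t)})\,\sigma'(\Theta^{(t)})\,\lambda_1^{(t)}
\ge\frac{2\sigma(-R)\,\sigma'(R)\,c_1}{\sqrt{T}} .
\]
The order $1/T$ in \eqref{rate} therefore cannot be improved.

Here the exact minimizer of the training loss is $w^*(\Theta)=\Theta$. The derivative
of $\Lm$ in $w$ at $\hat w^{(t)}$ and the bi-level derivative of $\Lm(w^*(\Theta))$ at
$\Theta^{(t)}$ both have absolute value at least $2\sigma(-R)$, which does not depend
on $T$. Thus \eqref{claim1} would be false with either of them in place of $h^{(t)}$.

\subsection{The companion claim is false as stated}\label{s52}

Let $\beta(z;\Theta)=\sigma(z_1-2+\Theta)$ and $\alpha=1-\beta$. This single sigmoid
unit has bounded first and second derivatives in all its variables. Its curl at
$z=(2,2)$, $\Theta=0$ is $1/4$. Proposition~\ref{pr1}(b) gives an instance that
satisfies (A1)--(A5), and even \eqref{bdd}, in which the left side of \eqref{claim2} is
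at least $\gamma^2$ for every $T$.

In the same instance,
$\sum_{t\le T}\lambda_1^{(t)}|g(w^{(t)};\Theta^{(t)})|\ge\gamma c_1\sqrt{T}$. This is
the sum that the original proof of \eqref{claim1} takes to be bounded. That step is
therefore invalid in general, although \eqref{claim1} itself is true.

Reading $\nabla\Lt$ as the total derivative in $w$ does not rescue the companion claim.
Keep the same weight map, take $n=m=1$, and let
\[
L_1^1=2+\sin w,\quad L_1^2=3-\sin w,\quad
L^1_{1,\mathrm{meta}}=2+\cos w,\quad L^2_{1,\mathrm{meta}}=2-\cos w .
\]
The meta loss is constant and $g(0;0)=0$, so a run started at $(0,0)$ stays there. The
total derivative of $\Lt$ at that point is
$g(0;0)+\sigma'(0)\bigl(L_1^2(0)-L_1^1(0)\bigr)=1/4$.

\section{Conclusion}\label{s6}

The main convergence theorem for OMA-HGNN follows from the chain rule and the two
assumed gradient bounds, with the exact rate $1/T$. The meta-gradient is small because
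it carries the external learning rate as a factor, whether or not the weights are good.
The companion theorem needs a further hypothesis. It holds when the training direction
has a potential as in (P), and it can fail when the weight map has nonzero curl. These
findings concern the convergence analysis only and do not bear on the experiments of
\citet{yang2025}.

\appendix

\section{Proof for Theorem \ref{th1}}\label{apA}

\begin{proof}
In \eqref{step1}, only the weights depend on the variable $\Theta$. The Jacobian of
$g_i$ in $\Theta$ is
$\nabla L_i^1(\nabla_\Theta\alpha_i)^\top+\nabla L_i^2(\nabla_\Theta\beta_i)^\top$,
which has norm at most $2\rho\delta$. Since $g^{(t)}$ is $n$ times an average of the
$g_i$,
\begin{equation}\label{jac}
\bigl\|\partial\hw^{(t)}(\Theta)/\partial\Theta\bigr\|\le2n\rho\delta\,\lambda_1^{(t)}.
\end{equation}
Also $\|\nabla_\w\Lm_\Xi\|\le2\rho$. The chain rule multiplies the two bounds, which
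gives \eqref{key}.

In particular, $\E\|h^{(t)}\|^2\le A^2(\lambda_1^{(t)})^2$. Under (A4), every
$(\lambda_1^{(t)})^2$ with $t\le T$ equals $c_1^2/T$. For a square-summable schedule,
the smallest of them is at most $S/T$.
\end{proof}

\section{Proof for Theorem \ref{th2}}\label{apB}

\begin{proof}
Put $G=2n\rho$, $\lambda=c_1/\sqrt{T}$ and $\Phi_t=\Phi(\w^{(t)};\Theta^{(t)})$. Both
$g$ and $g^{(t)}$ have norm at most $G$. Given the past,
$g^{(t)}(\w^{(t)};\Theta^{(t)})$ has mean $g(\w^{(t)};\Theta^{(t)})$. A function $f$
with $M'$-Lipschitz gradient satisfies
$f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+M'\|u\|^2/2$. Applying this to
$\Phi(\cdot;\Theta^{(t)})$ and the step \eqref{step1} gives
\begin{equation}\label{descent}
\E\,\Phi(\hw^{(t)};\Theta^{(t)})\le\E\,\Phi_t
-\lambda\,\E\|g(\w^{(t)};\Theta^{(t)})\|^2+\frac{M'G^2c_1^2}{2T}.
\end{equation}

By \eqref{step3}, \eqref{jac} and $\lambda\le c_1$, we have
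$\|\w^{(t+1)}-\hw^{(t)}\|\le G\delta c_1\|\Theta^{(t+1)}-\Theta^{(t)}\|$. The function
$\Phi(\w^{(t+1)};\cdot)$ is $D$-Lipschitz, and $\Phi(\cdot;\Theta^{(t)})$ is
$G$-Lipschitz. So \eqref{slow} gives
\begin{equation}\label{drift}
\Phi_{t+1}\le\Phi(\hw^{(t)};\Theta^{(t)})+(D+G^2\delta c_1)\frac{Ac_1c_2}{T}.
\end{equation}
This holds on every run, so the dependence of $\Theta^{(t+1)}$ on $\Psi_t$ is harmless.

Combine \eqref{descent} with \eqref{drift}, sum over $t$, and use $\Phi_{T+1}\ge0$:
\[
\lambda\sum_{t=1}^T\E\|g(\w^{(t)};\Theta^{(t)})\|^2\le
C_0:=\Phi_1+\tfrac12M'G^2c_1^2+(D+G^2\delta c_1)Ac_1c_2 .
\]
Dividing by $\lambda T=c_1\sqrt{T}$ proves the bound at $\w^{(t)}$. Finally,
$\|\hw^{(t)}-\w^{(t)}\|\le G\lambda$, so
\[
\|g(\hw^{(t)};\Theta^{(t)})\|^2\le2\|g(\w^{(t)};\Theta^{(t)})\|^2+2(M'Gc_1)^2/T .
\]
Both bounds therefore hold with $C=2C_0/c_1+2(M'Gc_1)^2$.
\end{proof}

\section{Proof for Proposition \ref{pr1}}\label{apC}

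\begin{proof}
(a) Define
\[
P_i(z;\Theta)=\int_0^1\langle\V_i(sz;\Theta),z\rangle\,ds\ge0,\qquad
\Phi(\w;\Theta)=\sum_{i=1}^nP_i(\bL_i(\w);\Theta).
\]
The Jacobian of $\V_i$ in $z$ is symmetric, so
\[
\nabla_zP_i(z;\Theta)=\int_0^1\frac{d}{ds}\bigl[s\,\V_i(sz;\Theta)\bigr]\,ds
=\V_i(z;\Theta).
\]
Hence $\nabla_\w\Phi=g$. As a function of $\w$, each weight is $2\kappa\rho$-Lipschitz
and takes values in $[0,1]$. Each of the $2n$ terms of $g$ is therefore
$(M+2\kappa\rho^2)$-Lipschitz, and we may take $M'=2n(M+2\kappa\rho^2)$. By (A2),
$P_i(z;\cdot)$ is $\delta(z_1+z_2)$-Lipschitz, so \eqref{bdd} allows $D=2nK\delta$.

(b) Take the validation losses $2+\cos w$ and $2-\cos w$. Their sum is constant, so
$\Theta^{(t)}=\Theta_0$ for all $t$. For $0<r<\min\{z_1,z_2,1\}$, let
\[
e_i(w)=\bigl(\cos(w+i\pi/2),\,\sin(w+i\pi/2)\bigr),\qquad
\bL_i(w)=z+re_i(w)\quad(1\le i\le4).
\]
All the losses are positive and bounded, and they satisfy (A1) and (A3) with
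$\rho=M=1$. Note that $e_i'=e_{i+1}$ and $e_{i+2}=-e_i$.

Let $J$ be the Jacobian of $\V(\cdot;\Theta_0)$ at $z$, and let $\omega\ne0$ be its
curl there. Then $J-J^\top$ is $\omega$ times the rotation by $\pi/2$, so
$(J-J^\top)e_1=\omega e_2$. Expand $\V(\cdot;\Theta_0)$ to first order at $z$. The
constant term cancels because $\sum_{i=1}^4e_{i+1}=0$, and we obtain
\begin{align*}
g(w;\Theta_0)&=r\sum_{i=1}^4\langle\V(z+re_i;\Theta_0),e_{i+1}\rangle
=r^2\sum_{i=1}^4\langle Je_i,e_{i+1}\rangle+o(r^2)\\
&=2r^2\langle(J-J^\top)e_1,e_2\rangle+o(r^2)=2\omega r^2+o(r^2).
\end{align*}
The remainder is uniform in $w$ because the $e_i$ are unit vectors. For a small enough
fixed $r$, it follows that $|g(w;\Theta_0)|\ge\gamma:=|\omega|r^2$ for every $w$.
\end{proof}

\end{document}
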